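# Sharp Convergence Analysis of a Modified Forward-Backward Splitting Algorithm: The Exact Inertial Threshold in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial algorithm of Kankam, Cholamjiak, and Cholamjiak, which minimizes a sum $f+g$ of convex functions on a real Hilbert space by two Tseng steps and one linesearch with tolerance $\delta\in(0,1)$. Its weak convergence is known for summable inertial parameters, step sizes bounded away from zero, and a gradient that is uniformly continuous on bounded sets. We remove these three conditions. If $f$ is Fréchet differentiable on the whole space, $g$ is proper and lower semicontinuous, and a minimizer exists, then the iterates converge weakly whenever the inertial parameters eventually lie in $[0,\theta_*(\delta)]$, where $\theta_*(\delta)>0$ is explicit. In infinite dimensions this bound is optimal. For all linesearch parameters and every constant inertia in $(\theta_*(\delta),1)$, we construct a solvable problem with $g=0$ and $\nabla f$ Lipschitz on which the step sizes stay away from zero and the iterates are unbounded.

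## 1. Introduction and Preliminaries

Models in signal processing, imaging, and learning often combine a smooth data term with a nonsmooth regularizer [1, 2]. On a real Hilbert space $H$, they lead to the convex minimization problem

$$\min\{F(k):=f(k)+g(k):k\in H\},\tag{1}$$

where $f:H\to\mathbb R$ is convex and differentiable and $g:H\to(-\infty,+\infty]$ is proper, lower semicontinuous, and convex. The basic method for (1) is forward-backward splitting [1, 3],

$$k^{n+1}=\operatorname{prox}_{\alpha_ng}(k^n-\alpha_n\nabla f(k^n)),$$

where $\operatorname{prox}_{\alpha g}=(\mathrm{Id}+\alpha\partial g)^{-1}$. Tseng [4] added a second forward step and selected $\alpha_n$ by backtracking.

Linesearches for non-Lipschitz problems were developed further by Bello Cruz and Nghia [5], Salzo [6], and Briceño-Arias and Davis [7]. In infinite dimensions, these works require uniform continuity of the forward operator on bounded or weakly compact sets. The recent inertial contraction method in [8] is stated for continuous operators, but its analysis uses a positive lower bound on the step sizes.

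A second line of work adds inertia. For FISTA [2] with a Lipschitz gradient and a fixed step size, convergence of the iterates was proved in [9, 10]. For freely varying step sizes bounded away from zero, Alvarez and Attouch [11] proved convergence of the inertial proximal method with nondecreasing inertial parameters whose supremum is below $1/3$. Alves and Marcavillaca [12] extended this result to a framework containing the following scheme.

**Algorithm 1.** Inertial Tseng algorithm.

*Initialization:* choose $\delta\in(0,1)$ and $k^0=k^1\in H$.

*Step 1.* Put $x^n=k^n+\theta_n(k^n-k^{n-1})$.

*Step 2.* Find $\alpha_n>0$ such that $p^n=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n))$ satisfies $\alpha_n\|\nabla f(x^n)-\nabla f(p^n)\|\le\delta\|x^n-p^n\|$. Put $k^{n+1}=p^n+\alpha_n(\nabla f(x^n)-\nabla f(p^n))$.

By [12, Theorem 2.5], Algorithm 1 converges weakly on solvable problems if $\inf\alpha_n>0$, the sequence $(\theta_n)$ is nonnegative and nondecreasing, and

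$$\sup_n\theta_n<\frac{2(1-\delta)}{3-\delta+\sqrt{9+2\delta-7\delta^2}}.\tag{2}$$

In 2022, Kankam, Cholamjiak, and Cholamjiak [13] proposed two Tseng steps with a joint linesearch. For $x\in H$ and $\alpha>0$, set

$$\begin{aligned}p&=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)),& y&=p+\alpha(\nabla f(x)-\nabla f(p)),\\ r&=\operatorname{prox}_{\alpha g}(y-\alpha\nabla f(y)),& k&=r+\alpha(\nabla f(y)-\nabla f(r)).\end{aligned}\tag{3}$$

We say that $\alpha$ is *accepted at $x$* if

$$\alpha^2\left(\|\nabla f(x)-\nabla f(p)\|^2+\|\nabla f(y)-\nabla f(r)\|^2\right)\le\delta^2\left(\|x-p\|^2+\|y-r\|^2\right).\tag{4}$$

**Algorithm 2.** The NMFBS algorithm of [13].

*Initialization:* choose $\sigma>0$, $\beta,\delta\in(0,1)$, and $k^0=k^1\in H$.

*Step 1.* Put $x^n=k^n+\theta_n(k^n-k^{n-1})$.

*Step 2.* Let $\alpha_n$ be the first of $\sigma,\sigma\beta,\sigma\beta^2,\dots$ that is accepted at $x^n$.

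*Step 3.* Let $p^n,y^n,r^n,k^{n+1}$ be the points (3) for $(x,\alpha)=(x^n,\alpha_n)$.

Theorem 2 of [13] gives weak convergence when $\sum\theta_n<\infty$ and $\inf\alpha_n>0$. Its proof also uses uniform continuity of $\nabla f$ on bounded sets.

In this paper we determine how much inertia Algorithm 2 tolerates, without changing the algorithm. Section 2 proves weak convergence on solvable problems for arbitrary $\theta_n\in[0,\theta_*(\delta)]$. It needs only Fréchet differentiability of $f$ and no lower bound on the step sizes. Section 3 shows that in infinite dimensions every constant inertia in $(\theta_*(\delta),1)$ can cause divergence, even when all the other hypotheses of [13] hold.

We use the following standard facts [14].

- **(F1)** The gradient of a Fréchet differentiable convex function on $H$ is monotone and norm continuous. The graph of $\partial F=\nabla f+\partial g$ is closed.
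- **(F2)** As $\alpha\downarrow0$, $\operatorname{prox}_{\alpha g}(x)$ converges strongly to the projection of $x$ onto $\overline{\operatorname{dom}g}$. By nonexpansiveness, $\operatorname{prox}_{a_jg}(x_j)$ has the same limit whenever $x_j\to x$ and $a_j\to0^+$.
- **(F3)** (Opial's lemma.) Let $S\ne\emptyset$. If $\|k^n-z\|$ converges for each $z\in S$ and all weak cluster points of $(k^n)$ lie in $S$, then $(k^n)$ converges weakly to a point of $S$.
- **(F4)** Let $h$ be proper, lower semicontinuous, and convex, and let $\xi>0$. The Moreau envelope $f(x)=\min_v\{h(v)+\|x-v\|^2/(2\xi)\}$ is convex and has a $1/\xi$-Lipschitz gradient. It has the same infimum and minimizers as $h$. Moreover, $\nabla f(x)=G$ whenever $G\in\partial h(x-\xi G)$.

## 2. Main Theorem

Throughout this section, $f:H\to\mathbb R$ is convex and Fréchet differentiable, $g$ is proper, lower semicontinuous, and convex, and $S=\operatorname{argmin}F\ne\emptyset$. Write $F_*=\min F$ and define

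$$\kappa=\max\left\{\delta,\frac{1-3\delta^2}{3-\delta^2}\right\},\qquad\rho=\frac{\kappa(1-\delta^2)}{(1+\kappa)(\kappa+\delta^2)},\qquad\theta_*=\theta_*(\delta)=\frac{\sqrt{1+8\rho}-1}{\sqrt{1+8\rho}+3}.\tag{5}$$

Then $\kappa\in(0,1)$, $\theta_*(1+\theta_*)=\rho(1-\theta_*)^2$, and

$$\rho=\begin{cases}\dfrac{(1-3\delta^2)(3-\delta^2)}{4(1-\delta^4)},&0<\delta\le2-\sqrt3,\\[2ex]\dfrac{1-\delta}{1+\delta},&2-\sqrt3\le\delta<1.\end{cases}$$

Table 1: Rounded values of the threshold.

| $\delta$ | $\to0$ | $0.1$ | $2-\sqrt3$ | $0.5$ | $0.9$ |
|---|---|---|---|---|---|
| $\theta_*(\delta)$ | $0.2915$ | $0.2867$ | $0.2552$ | $0.1861$ | $0.0458$ |

**Lemma 1.** *If $x_j\to\bar x$, $a_j\to0^+$, and each $a_j$ is rejected at $x_j$, then $\bar x\in S$. Consequently, the linesearch terminates at every point of $H$.*

*Proof.* Let $p_j,y_j,r_j$ be the points (3) for $(x_j,a_j)$, and let $\tilde x$ be the projection of $\bar x$ onto $\overline{\operatorname{dom}g}$. By (F1) and (F2), we get successively $p_j\to\tilde x$, $y_j\to\tilde x$, and $r_j\to\tilde x$. Rejection gives

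$$\delta\,\frac{\|x_j-p_j\|}{a_j}<\|\nabla f(x_j)-\nabla f(p_j)\|+\|\nabla f(y_j)-\nabla f(r_j)\|.$$

The right side is bounded, so $\tilde x=\bar x$. Hence the right side tends to zero, and

$$\partial F(p_j)\ni\frac{x_j-p_j}{a_j}+\nabla f(p_j)-\nabla f(x_j)\longrightarrow0.$$

Thus $0\in\partial F(\bar x)$.

If all trial steps were rejected at some $x$, then $x\in S$ by the first part. In that case $p=y=r=x$ and (4) holds, which is a contradiction. □

**Lemma 2.** *Let $\alpha$ be accepted at $x$, and put $U^2=\|x-p\|^2+\|y-r\|^2$. For every $z\in\operatorname{dom}F$,*

$$\|k-z\|^2\le\|x-z\|^2-(1-\delta^2)U^2-2\alpha\big(F(p)+F(r)-2F(z)\big),\tag{6}$$

$$\|k-z\|^2\le\|x-z\|^2-\rho\|k-x\|^2-4\alpha\big(\min\{F(p),F(r)\}-F(z)\big).\tag{7}$$

*Proof.* Put $u_1=x-p$, $u_2=y-r$, $e_1=y-p$, and $e_2=k-r$. By (3),

$$x-y\in\alpha\partial F(p),\qquad v:=y-k=u_2-e_2\in\alpha\partial F(r).$$

Condition (4) reads $\|e_1\|^2+\|e_2\|^2\le\delta^2U^2$, and monotonicity of $\nabla f$ gives $\langle u_i,e_i\rangle\ge0$. As in [4, 13], we use

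$$\begin{aligned}\|y-z\|^2&=\|x-z\|^2-\|u_1\|^2+\|e_1\|^2-2\langle x-y,p-z\rangle,\\ \|k-z\|^2&=\|y-z\|^2-\|u_2\|^2+\|e_2\|^2-2\langle v,r-z\rangle.\end{aligned}$$

Adding these and applying the subgradient inequalities proves (6).

Next, let $u_0=\kappa u_1-v$. Substituting $x-k=u_1-e_1+v$ and $e_2=u_2-v$ and expanding gives the identity

$$\begin{aligned}&(1+\kappa)\big(\kappa U^2+\|e_1\|^2+\|e_2\|^2\big)+(1-\kappa^2)\langle v,u_2-e_1\rangle-\kappa\|x-k\|^2\\&\quad=\|u_0\|^2+\|e_1\|^2+(1-2\kappa-\kappa^2)\langle u_0,e_1\rangle+(1+\kappa)^2\big(\kappa\langle u_1,e_1\rangle+\langle u_2,e_2\rangle\big).\end{aligned}$$

The right side is nonnegative because $|1-2\kappa-\kappa^2|\le2$. Also,

$$\langle v,u_2-e_1\rangle=\langle v,p-r\rangle\le\Gamma:=\alpha|F(p)-F(r)|.$$

Therefore $\kappa\|x-k\|^2\le(1+\kappa)(\kappa+\delta^2)U^2+(1-\kappa^2)\Gamma$. Multiplying by $\rho/\kappa$, we obtain

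$$\rho\|x-k\|^2\le(1-\delta^2)U^2+\frac{(1-\kappa)(1-\delta^2)}{\kappa+\delta^2}\,\Gamma\le(1-\delta^2)U^2+2\Gamma,$$

where the last step uses $\kappa\ge(1-3\delta^2)/(3-\delta^2)$. Since $\alpha(F(p)+F(r))=2\alpha\min\{F(p),F(r)\}+\Gamma$, inequality (7) follows from (6). □

**Theorem 3.** *Under the assumptions of this section, suppose that $0\le\theta_n\le\theta_*(\delta)$ for all sufficiently large $n$. Then the sequence $(k^n)$ of Algorithm 2 converges weakly to a point of $S$.*

*Proof.* We consider only indices for which $\theta_n\in[0,\theta_*]$. Put

$$\tau=\frac{\theta_*}{1-\theta_*},\qquad d^n=k^n-k^{n-1},\qquad s^n=\frac{\theta_n}{\theta_*}d^n.$$

Then $\rho=\tau+2\tau^2$ and $x^n=k^n+\theta_*s^n$. Let $q^n\in\{p^n,r^n\}$ be a point with the smaller value of $F$. For $z\in\operatorname{dom}F$, define $\Delta_n(z)=4\alpha_n(F(q^n)-F(z))$ and

$$Q_z(k,d)=\|k+\tau d-z\|^2+\tau^2\|d\|^2,\qquad W_n(z)=\max\{\|k^n-z\|^2,\;Q_z(k^n,d^n)\}.$$

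*Step 1: an energy inequality.* The function $Q_z(k^n,\cdot)$ is convex, so $Q_z(k^n,s^n)\le W_n(z)$. Expanding the squares and using $(1+\tau)\theta_*=\tau$ gives

$$\begin{aligned}Q_z(k^{n+1},d^{n+1})-Q_z(k^n,s^n)={}&(1+\tau)\big(\|k^{n+1}-z\|^2-\|x^n-z\|^2+\rho\|k^{n+1}-x^n\|^2\big)\\&-\rho\tau\|d^{n+1}-s^n\|^2.\end{aligned}$$

By (7),

$$Q_z(k^{n+1},d^{n+1})\le W_n(z)-\rho\tau\|d^{n+1}-s^n\|^2-(1+\tau)\Delta_n(z).\tag{8}$$

On the other hand, $x^n=\theta_*k^n+(1-\theta_*)(k^n+\tau s^n)$. Convexity of the squared norm and (7) yield

$$\|k^{n+1}-z\|^2\le W_n(z)-(1-\theta_*)\tau^2\|s^n\|^2-\rho\|d^{n+1}-\theta_*s^n\|^2-\Delta_n(z).\tag{9}$$

We have $\|d^{n+1}-s^n\|^2\le2\|d^{n+1}-\theta_*s^n\|^2+2\|s^n\|^2$. Hence (8) and (9) provide a constant $c>0$, depending only on $\delta$, such that

$$W_{n+1}(z)\le W_n(z)-c\|d^{n+1}-s^n\|^2-\min\{\Delta_n(z),(1+\tau)\Delta_n(z)\}.\tag{10}$$

*Step 2: the increments tend to zero.* Take $z\in S$ in (10). Then $W_n(z)$ converges, $(k^n)$ is bounded, $d^{n+1}-s^n\to0$, and

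$$\sum_n\alpha_n(F(q^n)-F_*)<\infty.\tag{11}$$

Fix an integer $L\ge1$. For $1\le i\le L$, we have $d^{n+i}=c_{n,i}d^n+o(1)$ as $n\to\infty$, where $c_{n,i}=\prod_{j=n}^{n+i-1}(\theta_j/\theta_*)$. These numbers are nonnegative and nonincreasing in $i$. Thus

$$\|k^{n+L}-k^n\|=\sum_{i=1}^Lc_{n,i}\|d^n\|+o(1)\ge L\|d^{n+L}\|+o(1).$$

Since $(k^n)$ is bounded and $L$ is arbitrary, $d^n\to0$.

It follows that $\|k^n-z\|$ converges for each $z\in S$, that $x^n-k^n\to0$, and that $k^{n+1}-x^n\to0$. Now (6) gives $x^n-p^n\to0$ and $y^n-r^n\to0$, and (4) gives $y^n-p^n\to0$. Therefore $q^n-k^n\to0$, and

$$W_n(q^n)\to0,\qquad W_{n+1}(q^n)\to0.\tag{12}$$

*Step 3: the case $\liminf F(q^n)=F_*$.* Fix $\varepsilon>0$, and put $C=\{F\le F_*+\varepsilon\}$ and $w_n=\inf_{z\in C}W_n(z)$.

If $q^n\notin C$, then $\Delta_n(z)\ge0$ for all $z\in C$, so $w_{n+1}\le w_n$ by (10). If $q^n\in C$, then $w_{n+1}\le W_{n+1}(q^n)$. The second alternative occurs infinitely often, so (12) implies $w_n\to0$.

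Thus $\operatorname{dist}(k^n,C)\to0$. As $C$ is closed and convex, it contains every weak cluster point of $(k^n)$. Since $\varepsilon$ is arbitrary, these points lie in $S$, and (F3) applies.

*Step 4: the case $\liminf F(q^n)>F_*$.* By (11), the tails $R_n=\sum_{i\ge n}\alpha_i$ are finite. Since $\sum_{i\ge n}\alpha_i/R_i\ge1$ for every $n$, the series $\sum\alpha_n/R_n$ diverges. Comparing with (11), we get

$$\liminf_nR_n(F(q^n)-F_*)=0.$$

Apply (10) with $z=q^n$ at all indices $i\ge n$, and use $\Delta_i(q^n)\ge-4\alpha_i(F(q^n)-F_*)$. This gives

$$\sup_{m\ge n}\|k^m-q^n\|^2\le W_n(q^n)+4(1+\tau)R_n(F(q^n)-F_*).$$

The right side tends to zero along a subsequence. Hence $(k^n)$ is a Cauchy sequence; let $\bar k$ be its limit. We have $x^n\to\bar k$ and $\alpha_n\to0$. For large $n$, the step $\alpha_n/\beta$ was therefore tried and rejected at $x^n$. Lemma 1 shows that $\bar k\in S$. □

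*Remark 4.* Summable inertial parameters tend to zero, so Theorem 3 covers the setting of [13, Theorem 2] described in Section 1. For $\delta\ge2-\sqrt3$, the number $\theta_*$ equals the bound (2) obtained in [12] for a single Tseng step. For smaller $\delta$ it is strictly less than that bound. In contrast to [11, 12], Theorem 3 allows nonmonotone inertia, the endpoint $\theta_*$, and vanishing step sizes.

*Remark 5.* Up to a constant factor, $Q_z$ is the energy of [11, 12] at the critical parameter. Taking its maximum with $\|k^n-z\|^2$ is what permits nonmonotone inertia here. The alternative in Step 3 adapts a classical level-set argument for subgradient methods [15].

## 3. Sharpness of the Threshold

Fix $\sigma>0$, $\beta,\delta\in(0,1)$, and $\theta\in(\theta_*,1)$. Then

$$\bar\rho:=\frac{\theta(1+\theta)}{(1-\theta)^2}>\rho.$$

We take $g=0$ and build $f$ in three stages. We first design one iteration that nearly attains equality in (7). We then place such iterations along a slowly expanding curve. Finally, we repeat a long piece of this curve at increasing scales.

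Curves that keep turning into new directions underlie Hundal's example [16]. Our use of a curve with an explicit Gram kernel is close to the Gaussian construction of Bauschke and Tung [17]. Those works concern failure of strong convergence. Prescribing gradients by smoothing a maximum of affine functions is a standard idea in convex interpolation [18].

A *cell from $x$ to $x'$* consists of four affine functions $L_1,\dots,L_4$, with gradients $G_1,\dots,G_4$, and the *nodes*

$$\zeta_1=x,\qquad\zeta_2=x-G_1,\qquad\zeta_3=x-G_2,\qquad\zeta_4=\zeta_3-G_3.$$

We require that $x'=x-G_2-G_4$ and

$$\|G_1-G_2\|^2+\|G_3-G_4\|^2<\delta^2(\|G_1\|^2+\|G_3\|^2),\tag{13}$$

$$L_i(\zeta_i)>\max\{0,L_j(\zeta_i)\}\qquad(j\ne i).\tag{14}$$

If $\alpha\nabla f(\zeta_i)=G_i$ for all $i$, then $\alpha$ is accepted at $x$, and the points (3) are $\zeta_2,\zeta_3,\zeta_4,x'$.

Put $a=1/(1+\kappa)$ and $b=\kappa/(1+\kappa)<a$. For $(t,s)\in\mathbb R\times\mathbb R^2$, consider

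$$\begin{aligned}\ell_1&=b\gamma+3\eta-a(t-a)-\varepsilon(s_1+s_2),&\ell_2&=b\gamma+2\eta-a(t-a),\\ \ell_3&=b\gamma+4\eta-\gamma(t-a)-\nu s_1,&\ell_4&=b\gamma+\eta-b(t-a).\end{aligned}$$

Note that $\ell_2+\ell_4=t_0-t$, where $t_0=a+2b\gamma+3\eta$.

**Lemma 6.** *There are $\gamma\in(0,b)$ and $\nu,\varepsilon>0$ such that, for all sufficiently small $\eta>0$, these functions form a cell from $(0,0,0)$ to $(1,0,0)$ with $t_0<(1+\bar\rho)/2$. Moreover,*

$$\ell_i(t,0)\le4\eta-\gamma(t-1)\qquad(t\ge1).\tag{15}$$

*Proof.* Let $c_0=(b^2-\delta^2a^2)/(1+\delta^2)\in[0,b^2)$. Substituting either value of $\kappa$ from (5) gives $a+2c_0=(1+\rho)/2$. We can therefore choose $\gamma\in(c_0/b,b)$ with $a+2b\gamma<(1+\bar\rho)/2$.

Condition (13) reads

$$2\varepsilon^2+(b-\gamma)^2+\nu^2<\delta^2(a^2+2\varepsilon^2+\gamma^2+\nu^2).$$

For $\varepsilon=0$ and $\gamma^2+\nu^2=b\gamma$, this reduces to $b\gamma>c_0$. Hence it holds for some $\varepsilon,\nu>0$ with $\gamma^2+\nu^2>b\gamma$.

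The nodes and the values of $\ell_j-b\gamma$ are as follows.

| Node | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $(0,0,0)$ | $3\eta+a^2$ | $2\eta+a^2$ | $4\eta+a\gamma$ | $\eta+ab$ |
| $(a,\varepsilon,\varepsilon)$ | $3\eta-2\varepsilon^2$ | $2\eta$ | $4\eta-\nu\varepsilon$ | $\eta$ |
| $(a,0,0)$ | $3\eta$ | $2\eta$ | $4\eta$ | $\eta$ |
| $(a+\gamma,\nu,0)$ | $3\eta-a\gamma-\varepsilon\nu$ | $2\eta-a\gamma$ | $4\eta-\gamma^2-\nu^2$ | $\eta-b\gamma$ |

For small $\eta$, each diagonal entry is the strict maximum of its row and exceeds $-b\gamma$. This is (14). Finally, $\ell_i(t,0)\le\ell_3(t,0)=4\eta-\gamma(t-1)$ for $t\ge a$, which gives (15). □

We call this the *model cell*. Its nodes do not depend on $\eta$. Put $\varpi=(1-\theta)(b-\gamma)$ and fix $M>4/\varpi$. Then $M>8$, $2/M<1-\theta$, and $2/M<b-\gamma$. Fix $\eta$ as in Lemma 6 and so small that

$$4\eta<\gamma\theta,\qquad\ell_2<0\ \text{ and }\ \ell_4<0\ \text{ at }t=1-2/M.\tag{16}$$

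Now define

$$\mu=(1-\theta)\left(\frac{1+\bar\rho}{2}-t_0\right)>0.$$

For small $\phi>0$, let $\lambda=e^{\mu\phi^2}$ and $\chi=(1-\theta)\phi$. In $L^2(\mathbb R)$, consider the functions

$$v_m(u)=2\phi^{3/2}\lambda^m(m-u)_+e^{-\phi(m-u)}\qquad(m\in\mathbb Z).$$

Integration gives

$$\langle v_n,v_m\rangle=\omega_{n,m}(1+\phi|m-n|),\qquad\omega_{n,m}:=\lambda^{n+m}e^{-\phi|m-n|}.\tag{17}$$

Write $w=v_0$, $d_m=v_m-v_{m-1}$, $x_m=v_m+\theta d_m$, and $T_m=v_{m+1}-x_m$. Adjoin to $L^2(\mathbb R)$ mutually orthogonal planes $\Pi_0,\Pi_1,\dots$, with linear isometries $O_n:\mathbb R^2\to\Pi_n$. We transfer the model cell to this space in two ways.

*Straight copies.* For distinct $x,x'\in L^2(\mathbb R)$ and $D=x-x'$, the functions

$$\zeta\longmapsto\|D\|^2\,\ell_i\!\left(\frac{\langle D,x-\zeta\rangle}{\|D\|^2},\frac{O_n^*\zeta}{\|D\|}\right)$$

form a cell from $x$ to $x'$ that uses the plane $\Pi_n$.

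*Curved copies.* Put $L_{n,i}=\langle G_{n,i},\cdot\rangle$, where

$$G_{n,i}=(\partial_t\ell_i)\,T_n+\chi\lambda^nO_n\nabla_s\ell_i+\chi^2\ell_i(t_0,0)\,v_n,$$

and take $x_n$ as the first node. Since $G_{n,2}+G_{n,4}=-T_n$, the endpoint is $v_{n+1}$.

Given integers $J\ge1$ and $N\ge J+2$, let $\mathcal C_n$ be the curved copy for $J<n<N$. Let $\mathcal C_J$ be the straight copy from $v_J+\theta Mw$ to $v_{J+1}$ that uses $\Pi_J$, with $\eta$ replaced by a smaller number $\eta'>0$. Denote the functions, gradients, and nodes of $\mathcal C_n$ by $L_{n,i}$, $G_{n,i}$, and $\zeta_{n,i}$. Let $Z$ be the set of all these nodes, and put

$$B=\frac{4M}{\|d_0\|},\qquad I=\{v_J-uw:2\le u\le B\},\qquad K=\{v_N+ud_N:-2/M\le u\le1\}.$$

**Lemma 7.** *One can fix $J$ and $\phi$, with $B>M$, so that for every sufficiently large $N$ and a suitable $\eta'$, the families $\mathcal C_J,\dots,\mathcal C_{N-1}$ are cells with the following properties.*

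1. *Each $L_{n,i}$ is negative on $I$ and at the nodes of $\mathcal C_m$ for $m>n$. If $n\le N-2$, it is also negative on $K$.*
2. *$-2<\langle w,\zeta-v_J\rangle<M$ for $\zeta\in Z\cup K$.*
3. *$2<M\langle d_N,v_N-\zeta\rangle/\|d_N\|^2<B$ for $\zeta\in Z\cup I$.*

*Proof.* We choose $J$ large, then $\phi$ small, then $N$ large, and finally $\eta'$ small. We always require $(\lambda e^\phi)^{J+1}\le3/2$. The constants in $O(\cdot)$ depend only on $\theta$, the model cell, and $M$. The symbol $\mathcal E_l$ denotes any term of size $O(\phi(1+|l|))$.

*Inner products.* The function $q(u)=(1+|u|)e^{-|u|}$ satisfies $q'(u)=-ue^{-|u|}$. With $l=m-n$, formula (17) gives

$$\begin{aligned}\langle d_n,v_m\rangle&=\lambda^{n+m}\left(\int_{l\phi}^{(l+1)\phi}ue^{-|u|}\,du+(1-\lambda^{-1})\,q((l+1)\phi)\right)\\&=\phi^2\omega_{n,m}\left(l+\tfrac12+\mu+\mathcal E_l\right).\end{aligned}$$

Changing an index of $\omega_{n,m}$ by one multiplies it by $1+O(\phi)$. Subtraction therefore yields

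$$\langle d_n,d_m\rangle=\phi^2\omega_{n,m}(1+\mathcal E_{m-n}).\tag{18}$$

We say that $\zeta$ has *index* $m$ and *position* $\pi=m+c_1+c_2$ if its component in $L^2(\mathbb R)$ is

$$v_m+c_1d_m+c_2d_{m+1}+c_3\phi^2v_m,\qquad c_1,c_2,c_3=O(1).$$

The points $v_m$ and the points of $K$ have this form. So does the node of a curved copy $\mathcal C_m$ that corresponds to the model node $(t,s)$. It has $c_1=(1-t)\theta$, $c_2=t$, and component $\chi\lambda^mO_ms$ in $\Pi_m$. For all such points,

$$\langle v_n,\zeta\rangle=\omega_{n,m}(1+\phi|m-n|)(1+O(\phi)),\tag{19}$$

$$\langle d_n,\zeta\rangle=\phi^2\omega_{n,m}\left(\pi-n+\tfrac12+\mu+\mathcal E_{m-n}\right).\tag{20}$$

Since $T_n=d_{n+1}-\theta d_n$, formula (20) and the definition of $\mu$ give

$$\langle T_n,\zeta\rangle=\chi^2\omega_{n,m}\left(\frac{\pi-n-\theta}{1-\theta}-t_0+\mathcal E_{m-n}\right).$$

Consequently, for $n>J$,

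$$L_{n,i}(\zeta)=\chi^2\omega_{n,m}\left[\ell_i\!\left(\frac{\pi-n-\theta}{1-\theta},s\right)+\mathcal E_{m-n}\right].\tag{21}$$

Here $s$ is the model coordinate if $\zeta$ is a node of $\mathcal C_n$, and $s=0$ if $\zeta\perp\Pi_n$. By (18), we also have

$$\langle G_{n,i},G_{n,j}\rangle=\chi^2\lambda^{2n}\big(\langle\nabla\ell_i,\nabla\ell_j\rangle+O(\phi)\big).$$

This formula and (21) with $m=n$ show that the strict inequalities (13) and (14) pass from the model cell to all curved copies when $\phi$ is small.

*Property 1 for $n>J$.* By (15) and (16), for $l\ge1$ and $t\ge l/(1-\theta)$,

$$\ell_i(t,0)\le-(\gamma\theta-4\eta)\,l<0.$$

We use this in (21), with $l=m-n$ for a node of a later cell $\mathcal C_m$ and with $l=N-n-1$ for a point of $K$. For small $\phi$, it dominates the error term.

To treat $I$, put $b_n=\ell_i(-(n+\theta)/(1-\theta),0)$. The function $\ell_i(\cdot,0)$ is positive at $0$ and has negative slope, so $b_n$ is at least a positive multiple of $1+n$. By (21),

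$$L_{n,i}(w)=\chi^2\omega_{n,0}\,b_n(1+O(\phi)),\qquad L_{n,i}(v_J)\le\chi^2\omega_{n,J}\,b_n(1+O(\phi)).$$

Since $\omega_{n,J}\le\frac32\omega_{n,0}$, we get $L_{n,i}(w)>0$ and $L_{n,i}(v_J)<2L_{n,i}(w)$. By linearity, $L_{n,i}<0$ on $I$.

*Property 1 for $n=J$.* Here $D=\theta Mw-d_{J+1}$. By (15) and compactness, it suffices to prove

$$\langle D,\zeta-v_{J+1}\rangle<0\tag{22}$$

at the points in question, and then to take $\eta'$ small. For $m>J$, we have $\omega_{J+1,m}\le\frac32\omega_{0,m}$. Thus (17), (18), and (20) give

$$\langle D,d_m\rangle=\phi^2\omega_{0,m}\big(-\theta Mm+O(1+\phi m)\big),\qquad\langle D,v_m\rangle=\omega_{0,m}\,O(1+\phi m).$$

For a node $\zeta$ of $\mathcal C_m$, we have $c_1+c_2\ge\theta$ and

$$\langle D,\zeta-v_m\rangle=\phi^2\omega_{0,m}\big(-\theta M(c_1+c_2)m+O(1+\phi m)\big).$$

For $J$ large and $\phi$ small, both $\langle D,d_m\rangle$ and $\langle D,\zeta-v_m\rangle$ are therefore negative for every $m>J$. Summation proves (22) at the later nodes. It also proves (22) on $K$, whose points have the form $v_{N-1}+ud_N$ with $u>0$. On $I$, the left side of (22) equals $-\langle D,d_{J+1}\rangle-u\langle D,w\rangle$ with $u\ge2$. This is negative for small $\phi$, because $d_{J+1}\to0$ and $\langle D,w\rangle\to\theta M$.

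*Property 2.* For small $\phi$ and $m\ge0$,

$$\omega_{0,m}(1+\phi m)\le(1+\phi m)e^{-\phi m/2}<1.3.$$

By (19), $0<\langle w,\zeta\rangle<2$ at $v_J$, at $v_{J+1}$, at the curved nodes, and on $K$. This settles the curved nodes and $K$. Up to a vector in $\Pi_J$, the nodes of $\mathcal C_J$ lie on the segment from $v_J+\theta Mw$ to $v_{J+1}$, so they satisfy the inequality as well.

*Property 3.* A node of $\mathcal C_m$ with $m>J$ satisfies $N-\pi\ge N-1-m+\varpi$. For small $\phi$, the error in (20) with $n=N$ is thus at most $(N-\pi)/2$ in absolute value. Since $\omega_{N,m}\le\lambda^{2N}$ and $\varpi<1$,

$$\langle d_N,\zeta\rangle\le\phi^2\lambda^{2N}\left(\tfrac12+\mu-\tfrac\varpi2\right).$$

Hence $\langle d_N,v_N-\zeta\rangle/\|d_N\|^2\ge\varpi/2+O(\phi)>2/M$.

The nodes of $\mathcal C_J$ and the segment $I$ do not depend on $N$, whereas $\|d_N\|=\lambda^N\|d_0\|\to\infty$. At these points, the same quotient therefore tends uniformly to

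$$\frac{\langle d_0,v_0\rangle}{\|d_0\|^2}=\tfrac12+\mu+O(\phi)>\frac2M.$$

Finally, $\|\zeta\|\le2\lambda^N$ on $Z\cup I$ for small $\phi$ and large $N$. By the Cauchy–Schwarz inequality, the expression in property 3 is at most $3M/\|d_0\|<B$. Also $B>M$, since $\|d_0\|\le2$. □

**Theorem 8.** *Let $\sigma>0$, $\beta,\delta\in(0,1)$, and $\theta\in(\theta_*(\delta),1)$. There exist a convex function $f:\ell^2\to\mathbb R$, with a Lipschitz gradient and a minimizer, and a starting point $k^0=k^1$ such that Algorithm 2 with $g=0$ and $\theta_n\equiv\theta$ satisfies*

$$\inf_n\alpha_n>0\qquad\text{and}\qquad\sup_n\|k^n\|=\infty.$$

*Proof.* Fix $J$ and $\phi$ as in Lemma 7. By (17), shifting all indices by one multiplies inner products by $\lambda^2$. Hence

$$\min_iL_{N-1,i}(\zeta_{N-1,i})=c'\lambda^{2N},\qquad\max_i\max_KL_{N-1,i}=C'\lambda^{2N},$$

where $c'>0$ and $C'$ do not depend on $N$. Fix $N$ and $\eta'$ so that Lemma 7 holds and $A:=\|d_N\|/M$ satisfies $A>1$ and $A^2c'>C'$.

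*Step 1: a similarity.* Let $E$ be the span of $w,v_J,\dots,v_N$ and $\Pi_{J-1},\dots,\Pi_{N-1}$. Put

$$E_0=E\cap w^\perp,\qquad H=E\oplus E_0\oplus E_0\oplus\cdots\cong\ell^2.$$

Functions on $E$ are extended to $H$ through the orthogonal projection $P$ onto $E$. Define a linear isometry $V:H\to H$ by

$$V(uw+e_0,e_1,e_2,\dots)=(u\,d_N/\|d_N\|,\,e_0,e_1,\dots)\qquad(u\in\mathbb R,\ e_j\in E_0),$$

and set

$$\Phi(\zeta)=v_N+AV(\zeta-v_J),\qquad\Psi(\zeta)=v_J+A^{-1}V^*(\zeta-v_N).$$

Then $\Psi\Phi=\mathrm{Id}$ and

$$\Phi(v_J-Mw)=v_{N-1},\qquad\Phi(v_J)=v_N.\tag{23}$$

Moreover,

$$P\Phi(\zeta)=v_N+\frac{\langle w,\zeta-v_J\rangle}{M}d_N\quad(\zeta\in H),\qquad\Psi(\zeta)=v_J-\frac{M\langle d_N,v_N-\zeta\rangle}{\|d_N\|^2}w\quad(\zeta\in E).$$

Properties 2 and 3 are strict inequalities. By induction, every $\zeta\in E$ that is sufficiently close to $Z$ therefore satisfies

$$P\Phi^l(\zeta)\in K,\qquad\Psi^l(\zeta)\in I\qquad(l\ge1).\tag{24}$$

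In addition, $\Psi(I)\subset I$.

*Step 2: the first iteration.* Let $\mathcal C_{J-1}$ be the straight copy from $v_J-Mw$ to $v_J$ that uses $\Pi_{J-1}$ and the original $\eta$. Put $\hat\alpha_{J-1}=\sigma$ and

$$h_{-1}=\max_i\frac{L_{J-1,i}}{\sigma},\qquad C_0=\max_i\max_{0\le t\le2}\frac{M^2\ell_i(t,0)}{\sigma}.$$

Up to a vector in $\Pi_{J-1}$, the nodes of this cell are points $v_J-uw$ with $2<M(b-\gamma)\le u\le M<B$.

By (16), we have $h_{-1}(z)<0$ at $z=v_J-2w+O_{J-1}(R,0)$ when $R$ is large. Fix such a point $z$. Since $A>1$, there is a constant $C_1$ with

$$\|\Phi^j(\zeta)-z\|^2\le C_1A^{2j}\qquad(\zeta\in Z,\ j\ge0).\tag{25}$$

*Step 3: a polyhedral function.* We choose step sizes from $\{\sigma\beta^m:m\ge0\}$. First take $\hat\alpha_{N-1}$ so small that $\Theta:=c'\lambda^{2N}/\hat\alpha_{N-1}>C_0$. Then choose $\hat\alpha_{N-2},\dots,\hat\alpha_J$ in this order, each so small that

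$$\frac{L_{n,i}(\zeta_{n,i})}{\hat\alpha_n}>\max\left\{\Theta,\frac{L_{m,j}(\zeta_{n,i})}{\hat\alpha_m}\right\}\qquad(n<m<N,\ 1\le i,j\le4).$$

This is possible by (14).

We add affine functions that will force the rejection of larger steps. For $J\le n<N$, let $\psi_n$ be the second coordinate in $\Pi_n$, scaled so that $\psi_n(\zeta_{n,2})=1$. This linear functional vanishes at every other point of $Z\cup I\cup K$. Fix

$$\Lambda>\frac{2\beta C_1}{(1-\beta)\min_n\hat\alpha_n}\qquad\text{and put}\qquad Y_n=\Lambda\left(\psi_n-\frac{1+\beta}{2\beta}\right).$$

Each $Y_n$ is negative on $Z\cup I\cup K$. Define

$$h_0=\max\{0,\ L_{n,i}/\hat\alpha_n,\ Y_n\ :\ J\le n<N,\ 1\le i\le4\}.$$

By property 1, $h_0=0$ on $I$. By property 1, (14), and the choice of the step sizes, the maximum at $\zeta_{n,i}\in Z$ is attained only by $L_{n,i}/\hat\alpha_n$. Only the functions of the last cell can be positive on $K$, so $A^2c'>C'$ gives

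$$h_0(\zeta)\ge\Theta>\max\Big\{C_0,\ A^{-2}\max_Kh_0\Big\}\qquad(\zeta\in Z).\tag{26}$$

*Step 4: the objective function.* Put

$$h=\max\Big\{h_{-1},\ \sup_{l\ge0}A^{2l}\,h_0\circ\Psi^l\Big\}.$$

This function is convex, lower semicontinuous, and nonnegative. Neither $h_0$ nor $\Psi$ depends on the component in $\Pi_{J-1}$, and $\Psi(I)\subset I$. Hence all the terms $h_0\circ\Psi^l$ vanish on $I+\Pi_{J-1}$. In particular, $h(z)=0$.

Let $f$ be the Moreau envelope of $h$ with a small parameter $\xi>0$. By (F4), $\nabla f$ is Lipschitz and $\min f=f(z)=0$. We claim that

$$\nabla f(\Phi^j(\zeta_{n,i}))=A^jV^jG_{n,i}/\hat\alpha_n\tag{27}$$

for $J\le n<N$ and all $j\ge0$, and also for $n=J-1$ and $j=0$.

Consider the finitely many shifted nodes $\tilde\zeta=\zeta_{n,i}-\xi G_{n,i}/\hat\alpha_n$, first for $n\ge J$. For small $\xi$, they satisfy (24) and property 2. They also satisfy $h_0(\tilde\zeta)=L_{n,i}(\tilde\zeta)/\hat\alpha_n$, and this value exceeds the right side of (26). At the point $\Phi^j(\tilde\zeta)$:

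- the terms of $h$ with $l>j$ vanish, by (24);
- the terms with $l<j$ are at most $A^{2j-2}\max_Kh_0$, by (24);
- $h_{-1}\le C_0$, by (24) and property 2.

Thus $h(\Phi^j(\tilde\zeta))=A^{2j}L_{n,i}(\tilde\zeta)/\hat\alpha_n$. For $n=J-1$ and $j=0$, the same equality follows from (14), because $\tilde\zeta\in I+\Pi_{J-1}$ for small $\xi$.

The affine minorant $A^{2j}L_{n,i}\circ\Psi^j/\hat\alpha_n$ of $h$ has gradient $G=A^jV^jG_{n,i}/\hat\alpha_n$. We have just shown that it touches $h$ at $\Phi^j(\tilde\zeta)=\Phi^j(\zeta_{n,i})-\xi G$. Now (F4) gives (27).

*Step 5: the linesearch.* By (27) and (13), the step $\hat\alpha_n$ is accepted at $x=\Phi^j(\zeta_{n,1})$ and leads to $\Phi^j(v_{n+1})$. For $n=J-1$, it is the first trial step.

For $n\ge J$, any earlier trial step satisfies $\alpha\ge\hat\alpha_n/\beta$. Its trial point $p=x-\alpha\nabla f(x)$ has $\psi_n(\Psi^j(p))=\alpha/\hat\alpha_n\ge1/\beta$. The function $f$ dominates the Moreau envelope of $A^{2j}Y_n\circ\Psi^j$. Therefore, for small $\xi$,

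$$f(p)\ge A^{2j}\left(\Lambda\frac{1-\beta}{2\beta}-\frac\xi2\Lambda^2\|\psi_n\|^2\right)\ge A^{2j}\Lambda\frac{1-\beta}{4\beta}.$$

If $\alpha$ were accepted, then (6) and (25) would give $2\alpha f(p)\le\|x-z\|^2\le C_1A^{2j}$. This contradicts the choice of $\Lambda$. Hence the linesearch returns exactly $\hat\alpha_n$.

Start from $k^0=k^1=v_J-Mw$. The first iteration gives $k^2=v_J$. By (23) and induction, the subsequent iterates are

$$v_{J+1},\dots,v_N,\quad\Phi(v_{J+1}),\dots,\Phi(v_N),\quad\Phi^2(v_{J+1}),\dots,\Phi^2(v_N),\quad\dots$$

Only finitely many step sizes occur, so $\inf\alpha_n>0$. The increments $\|\Phi^j(v_N)-\Phi^j(v_{N-1})\|=A^j\|d_N\|$ tend to infinity, so $(k^n)$ is unbounded. □

**Corollary 9.** *Let $H$ be infinite dimensional, and fix $\sigma>0$, $\beta,\delta\in(0,1)$, and $\theta\in[0,1)$. Algorithm 2 with $\theta_n\equiv\theta$ converges weakly to a minimizer, for every problem satisfying the assumptions of Section 2 and every starting point, if and only if $\theta\le\theta_*(\delta)$.*

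*Proof.* Sufficiency is Theorem 3. For necessity, identify $\ell^2$ with a closed subspace of $H$, and compose the function of Theorem 8 with the orthogonal projection onto that subspace. □

## 4. Conclusion

For solvable convex problems with a Fréchet differentiable smooth part, the NMFBS algorithm converges weakly whenever its inertial parameters eventually lie in $[0,\theta_*(\delta)]$. No summability, monotonicity of the parameters, lower bound on the step sizes, or uniform continuity is needed. In infinite dimensions, the threshold cannot be raised for any choice of the linesearch parameters, even for unconstrained problems with a Lipschitz gradient. The counterexample uses infinitely many orthogonal directions, and we do not determine whether larger inertia is admissible in a fixed finite dimension.
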